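# WEIGHTED DICKEY-FULLER CONTROL CHARTS WITHOUT START-UP PERIOD OR TIME HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Dickey-Fuller (DF) procedures are calibrated by a limit theorem which needs a finite horizon $T$ and forbids signals during the first $\kappa T$ observations. We show that kernel-weighted DF control charts need neither restriction. For a random walk with mixing increments, the infimum of the weighted DF statistic over all times has a Gumbel limit as the bandwidth $h$ grows. The theory covers $t$-type statistics, estimated control limits, transformed statistics and, on a finite horizon, the ordinary recursive DF statistics. The limit contains a Pickands-type constant which depends on the nuisance parameter. This constant is at most $1.111$, and its infimum is exactly $8\Gamma(3/4)^2/\Gamma(1/4)^2=0.913\ldots$. The open-end coefficient chart has power one against every change-point. An autoregression with root $\rho$ close to one is detected after about $4\log\log h/(1-\rho)$ observations, and for Gaussian errors the constant $4$ cannot be improved.

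## Introduction

When a time series is monitored to find out whether it is stationary, one would like to stop as soon as the evidence is convincing, and to go on for as long as it is not. The usual sequential unit root tests allow neither. They fix a horizon $T$ and a fraction $\kappa>0$, and may signal only between the times $\kappa T$ and $T$. A longer horizon then postpones the first possible signal, however clear the early data are.

Steland (2007) introduced, in this framework, control charts based on a statistic $D_t$ which has kernel weights $K((t-i)/h)$ in the numerator of the DF ratio and no weights in the denominator. Their control limits depend on $\vartheta^2$, the ratio of the long-run variance of the errors to their variance. He also observed in simulations that the choice of the starting time matters. We ask whether these charts can be started at once and run forever, with a control limit that does not grow with time.

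The answer is yes, and it rests on the unequal treatment of numerator and denominator. For $t\gg h$ the denominator outgrows the numerator, so that false alarms die out. They arise only in the early period $t\ll h$, which the functional limit theorem does not describe. We prove that for any fixed starting time $k$, as $h\to\infty$,

$$
P\Big(-\frac{\vartheta^2}{4K(0)}\inf_{t\ge k}D_t\le \log\log h+\tfrac12\log\log\log h-\tfrac12\log\pi+x\Big)\to\exp\{-C(\vartheta^2/4)\,e^{-x}\}. \tag{1}
$$

Thus the bandwidth takes over the role of the horizon. The function $C$ is not constant, but it stays between $0.913$ and $1.111$. Replacing it by $1$ gives closed-form control limits for which a nominal level of $5\%$ means an asymptotic level between $4.57\%$ and $5.54\%$, whatever the kernel and the value of $\vartheta$.

Extrema of recursive DF statistics were studied by Banerjee et al. (1992), and for explosive alternatives by Phillips et al. (2011, 2015). Kvist and Vera-Valdés (2026) treat cointegration residuals. All these limit theorems discard a fixed initial fraction of the sample. Horváth and Trapani (2023) obtain open-end procedures and an extreme value limit for random coefficient autoregressions, but they use CUSUMs of weighted residuals and a growing training sample.

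The closest known result concerns the unweighted $t$-statistic with uncorrelated errors. Its limit is a martingale divided by the root of its quadratic variation. The time change used by Lai and Siegmund (1983) and Nagai et al. (2018) therefore reduces its extremes to the theorem of Darling and Erdős (1956); see also Einmahl and Mason (1989). We claim no novelty for that case. The reduction fails for the $t$-statistic if $\vartheta\ne1$, and it fails for the coefficient statistic $t(\widehat\rho_t-1)$ even if the errors are i.i.d. To our knowledge no extreme value law was known for these statistics, with or without weights.

Our proof uses mixtures of likelihood ratios (Robbins and Siegmund, 1970) and the idea of a slowly changing perturbation from nonlinear renewal theory (Lai and Siegmund, 1977; Woodroofe, 1982). The function $C$ plays the role of the constant of Pickands (1969). Its infimum comes from a Wiener-Hopf factorization in gamma functions, in the spirit of Kuznetsov (2010). The lower bound for the detection time adapts an idea of Farrell (1964).

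Section 1 describes the model and the charts. Section 2 gives the theory under the unit root hypothesis, and Section 3 treats stationary alternatives. Section 4 lists some control limits.

## 1. Model, assumptions, and control charts

### 1.1. The time series

Let $Y_0=0$ and $Y_t=\rho_tY_{t-1}+\epsilon_t$ for $t\ge1$. Under the null hypothesis $H_0$ we have $\rho_t=1$ for all $t$. Under the alternative $H_1^{(q)}$ we have $\rho_t=1$ for $t<q$ and $\rho_t=\rho\in(-1,1)$ for $t\ge q$. We use Steland's mixing condition.

**(E)** The sequence $\{\epsilon_t\}$ is centered, strictly stationary and strongly mixing with coefficients $a(j)$. For some $\delta_0>0$,
$$\mathbb E|\epsilon_1|^{4(1+\delta_0)}<\infty,\qquad \sum_j(j+1)^{\delta_0}a(j)^{\delta_0/(2+3\delta_0)}<\infty .$$
Its autocovariances $\gamma(j)$ satisfy $\eta^2=\sum_{j\in\mathbb Z}\gamma(j)>0$.

Put $\sigma^2=\gamma(0)$ and $\vartheta=\eta/\sigma$. Since $a(j)$ is nonincreasing, (E) implies
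$$a(j)^{\delta_0/(1+\delta_0)}=O(j^{-2-3\delta_0}),\qquad\text{and in particular}\qquad a(j)=O(j^{-9}). \tag{2}$$

### 1.2. Weighted Dickey-Fuller statistics

**(K)** The kernel $K\ge0$ is integrable, has bounded variation and a bounded continuous derivative, and $K_0=K(0)>0$.

The bandwidth $h$ lies in $[1,\infty]$, where $h=\infty$ means constant weights. Write
$$N_t=\sum_{i=1}^tK\Big(\frac{t-i}h\Big)Y_{i-1}\Delta Y_i,\qquad \bar K_t=\sum_{i=1}^tK\Big(\frac{t-i}h\Big),\qquad H_t=\sum_{i=1}^tY_{i-1}^2 .$$
Let $\widehat\rho_t$ be the least squares estimator, and let $s_t^2=(t-1)^{-1}\sum_{i\le t}(Y_i-\widehat\rho_tY_{i-1})^2$. With $\widehat\gamma_t(j)=t^{-1}\sum_{j<i\le t}\Delta Y_i\Delta Y_{i-j}$, the Newey-West estimators are
$$\widehat\sigma_t^2=\widehat\gamma_t(0),\qquad \widehat\eta_t^2=\sum_{|j|<m_t}\Big(1-\frac{|j|}{m_t}\Big)\widehat\gamma_t(|j|),\qquad \widehat\vartheta_t^2=\max\{\widehat\eta_t^2/\widehat\sigma_t^2,\ h^{-1/2}\}.$$
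The floor $h^{-1/2}$ is our addition. It has no asymptotic effect under $H_0$, and it keeps the estimated control limit bounded under the alternative.

**(M)** For some $\delta_1>0$ and all large $t$, we have $t^{\delta_1}\le m_t\le t^{1/2-\delta_1}$.

Put $N_t^*=N_t+\frac12(\widehat\sigma_t^2-\widehat\eta_t^2)\bar K_t$. Indexed by calendar time, Steland's four statistics are
$$D_t=\frac{tN_t}{H_t},\qquad \widetilde D_t=\frac{N_t}{s_t\sqrt{H_t}},\qquad E_t=\frac{tN_t^*}{H_t},\qquad \widetilde E_t=\frac{N_t^*}{\widehat\eta_t\sqrt{H_t}} .$$
A ratio with vanishing denominator is set to zero. For $h=\infty$ we have $D_t=K_0\,t(\widehat\rho_t-1)$.

### 1.3. Control limits and stopping times

Let $B$ be standard Brownian motion and $A_t=\int_0^tB_r^2\,dr$. For $\beta\ge0$ define
$$\xi_t=\tfrac12(t-A_t),\qquad X_t=\xi_t-\beta B_t^2,\qquad M_\beta=\sup_{t\ge0}X_t,\qquad C(\beta)=\lim_{y\to\infty}e^yP(M_\beta\ge y). \tag{3}$$
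Theorem 2.1 shows that the limit exists.

Monitoring runs from $k\ge2$ to $T\le\infty$. All limits are taken along sequences $(k,h,T)$ such that
$$n=\min(h,T)<\infty,\qquad \ell=\log(n/k)\to\infty .$$
In particular $k$ may be fixed, and one of $h$ and $T$ may be infinite. Given a level $\alpha\in(0,1)$, choose $u\to\infty$ such that
$$\ell\,\mu(u)\to-\log(1-\alpha),\qquad\text{where } \mu(u)=\sqrt{u/\pi}\;e^{-u}. \tag{4}$$
Then $u\sim\log\ell$. The control limits are
$$c(\vartheta)=-\frac{4K_0}{\vartheta^2}\{u+\log C(\vartheta^2/4)\},\qquad \widetilde c(\vartheta)=-\frac{K_0}{\vartheta}\{2u+2\log C(\vartheta^2/2)\}^{1/2}.$$
Each of the following six charts stops at the first integer $t\in[k,T]$ at which its inequality holds. It equals $\infty$ if there is no such $t$.

| | coefficient type | $t$-type |
|---|---|---|
| known $\vartheta$ | $S$: $\ D_t<c(\vartheta)$ | $\widetilde S$: $\ \widetilde D_t<\widetilde c(\vartheta)$ |
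| estimated limit | $\widehat S$: $\ D_t<c(\widehat\vartheta_t)$ | $\widehat{\widetilde S}$: $\ \widetilde D_t<\widetilde c(\widehat\vartheta_t)$ |
| transformed statistic | $Z$: $\ E_t<c(1)$ | $\widetilde Z$: $\ \widetilde E_t<\widetilde c(1)$ |

## 2. Asymptotic results under the unit root hypothesis

In Sections 2.1 and 2.2, $B$ is the coordinate process, $\{\mathcal F_t\}$ is its filtration and $P$ is Wiener measure. Under $Q_\omega$, $\omega>0$, the process $B$ is an Ornstein-Uhlenbeck process with drift $-\omega B_t$, started at $0$. By Girsanov's theorem the density of $Q_\omega$ with respect to $P$ on $\mathcal F_t$ is
$$L_t(\omega)=\exp\{\tfrac12\omega(t-B_t^2)-\tfrac12\omega^2A_t\}. \tag{5}$$
The same formula holds at a stopping time, on the event that it is finite.

Under $Q=Q_1$ the process is ergodic with invariant law $N(0,1/2)$, and $t-2A_t-B_t^2$ is a martingale with quadratic variation $4A_t$. Hence, $Q$-almost surely,
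$$B_t^2=O(\log t),\qquad t-2A_t=O(\sqrt{t\log\log t}),\qquad X_t/t\to1/4. \tag{6}$$

### 2.1. The constant in the limit law

Fix $\beta\ge0$, and let
$$\nu_y=\inf\{t\ge0:X_t\ge y\},\qquad f(x)=\exp\{(\tfrac12-\beta)\min(x,1)\}.$$
For $0\le\delta<1$, let $g_\delta^+(y)$ and $g_\delta^-(y)$ be the $Q$-expectations of the maximum and the minimum of $f(B_t^2)$ over $\nu_{y-\delta}\le t\le\nu_{y+\delta}$. For $\delta=0$ both equal $g(y)=\mathbb E_Qf(B^2_{\nu_y})$.

**Lemma 2.1.** *There is a number $g(\infty)$ such that $\lim_{\delta\downarrow0}\limsup_{y\to\infty}|g_\delta^\pm(y)-g(\infty)|=0$. In particular, $g(y)\to g(\infty)$.*

*Proof.* Let $r_0=0$ and $r_{j+1}=\inf\{t\ge r_j+1:B_t=0\}$. Under $Q$ these times cut the path into i.i.d. cycles, and $r_1$ has an exponential tail. Thus $\xi(r_j)=X(r_j)$ is a random walk, and by (6) its mean step is $\mathbb E_Qr_1/4\in(0,\infty)$.

The walk is nonlattice. Indeed, for any $s>1$ there is positive probability that $r_1$ is close to $s$ while $|B|$ stays small on $[0,r_1]$. So the support of $\xi(r_1)$ contains $[1/2,\infty)$.

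We use two standard facts about such a walk (Woodroofe, 1982, Ch. 2). The expected number of visits to an interval of length one is bounded by a constant $c_1$. The overshoot over a high level converges in law to a variable $\mathcal O$ which has a density.

Fix $L>2$. For $y>L$ let $j^*$ be the first $j$ with $\xi(r_j)>y-L$, and let $\mathcal O_y$ be the overshoot. On $[r_j,r_{j+1}]$ we have $X\le\xi(r_j)+(r_{j+1}-r_j)/2$. Therefore
$$Q(\nu_{y-1}\le r_{j^*})\le c_1\sum_{i\ge0}Q(r_1/2\ge L-1+i)=:p_L,$$
and $p_L\to0$ as $L\to\infty$. Since $0<f<2$, the strong Markov property at $r_{j^*}$ gives
$$|g^\pm_\delta(y)-\mathbb E\,g_\delta^\pm(L-\mathcal O_y)|\le2p_L .$$

The monotone process $y\mapsto\nu_y$ has at most countably many fixed discontinuities. Hence $g_\delta^\pm$ is continuous almost everywhere, and $g^\pm_\delta\to g$ almost everywhere as $\delta\downarrow0$. Letting first $y\to\infty$ and then $\delta\downarrow0$, we find that both $\lim_\delta\limsup_yg_\delta^+(y)$ and $\lim_\delta\liminf_yg^-_\delta(y)$ lie within $2p_L$ of $\mathbb E\,g(L-\mathcal O)$. Since $L$ is arbitrary, they coincide. $\square$

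**Theorem 2.1.** *The limit $C(\beta)$ in (3) exists and equals $g(\infty)$. The function $\log C$ is nonincreasing, convex and Lipschitz continuous, and $C(\beta)=1$ if and only if $\beta=1/2$. Moreover,*
$$C(0)<1.111,\qquad \lim_{\beta\to\infty}C(\beta)=C_\infty:=\frac{8\,\Gamma(3/4)^2}{\Gamma(1/4)^2}=0.9138\ldots$$

**Remark 2.1.** The value $\beta=1/2$ belongs to the $t$-statistic with $\vartheta=1$ and gives the classical Darling-Erdős constant. The coefficient statistic with $\vartheta=1$ has $\beta=1/4$, and convexity yields $1<C(1/4)<1.055$.

*Proof. Step 1: existence.* We have $B^2_{\nu_y}\le1$ whenever $\nu_y<\infty$. Otherwise let $s$ be the last earlier time with $B_s^2=1$. Then $\xi$ decreases strictly on $[s,\nu_y]$, so that $X_s>X_{\nu_y}$, which is impossible.

Since $\log L_t(1)=X_t+(\beta-\frac12)B_t^2$, formula (5) gives, for $y>0$ and $\mathcal A\in\mathcal F_{\nu_y}$,
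$$P(\mathcal A,\ \nu_y<\infty)=e^{-y}\,\mathbb E_Q[f(B^2_{\nu_y});\mathcal A]. \tag{7}$$
Under $P$ we have $X_t\to-\infty$, so $\{M_\beta\ge y\}=\{\nu_y<\infty\}$. Hence $C(\beta)=g(\infty)$. For $\beta=1/2$ we have $f=1$, so $M_{1/2}$ is standard exponential and $C(1/2)=1$.

For $\beta'>\beta$, the bound $B^2_{\nu_y}\le1$ shows that $M_\beta-(\beta'-\beta)\le M_{\beta'}\le M_\beta$. This gives monotonicity and the Lipschitz property. Integrating the tail in (3) yields
$$C(\beta)=\lim_{z\uparrow1}(1-z)\,\mathbb Ee^{zM_\beta}. \tag{8}$$
As $M_\beta$ is convex in $\beta$, Hölder's inequality shows that $\log C$ is convex.

*Step 2: the upper bound.* Let $\beta=0$, so that $f\ge1$. The running maximum of $\xi$ grows at a rate of at most $\frac12(1-B_t^2)_+$. Therefore
$$\int_0^y\{f(B^2_{\nu_x})-1\}\,dx\le\frac12\int_0^{\nu_y}\{f(B_t^2)-1\}(1-B_t^2)_+\,dt .$$
Divide by $y$. The left side is then bounded, and $\nu_y/y\to4$ under $Q$. The ergodic theorem and Fatou's lemma give
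$$C(0)-1\le\frac2{\sqrt\pi}\int_{-1}^1(1-x^2)(e^{-x^2/2}-e^{-x^2})\,dx=\frac4{\sqrt{\pi e}}-\operatorname{erf}(1)-\frac2{e\sqrt\pi}=0.11098\ldots$$

*Step 3: the supremum over the zeros of $B$.* Let $M_\infty=\sup\{\xi_t:B_t=0\}$. Then $0\le M_\infty\le M_\beta$ for all $\beta$. Taking $\beta=1/2$, we see that $\varphi(z)=\mathbb Ee^{zM_\infty}$ is analytic for $\operatorname{Re}z<1$. Under $P$, the variable $M_\infty$ is the supremum of the Lévy process $\Xi$ obtained by evaluating $\xi$ at the inverse of the local time $l$ of $B$ at zero.

For imaginary $z\neq0$ let $w=\sqrt z$ be the principal root. Put $\phi(x)=\mathrm D_{(w-1)/2}(\sqrt{2w}\,x)$, where $\mathrm D$ is the parabolic cylinder function. Then $\phi$ is bounded on $[0,\infty)$ and solves $\phi''+z(1-x^2)\phi=0$. The known values of $\mathrm D$ and $\mathrm D'$ at zero give
$$\Psi(z):=-\frac{\phi'(0)}{\phi(0)}=2\sqrt w\;\frac{\Gamma(\frac{3-w}4)}{\Gamma(\frac{1-w}4)} .$$
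By Tanaka's formula, $\phi(|B_t|)\exp\{z\xi_t+\Psi(z)l_t\}$ is a local martingale. It is bounded until $l$ exceeds $1$, and optional stopping gives $\mathbb Ee^{z\Xi_1}=e^{-\Psi(z)}$.

Write $\Psi=\Phi_+\Phi_-$ with
$$\Phi_+(z)=\frac{\Gamma(\frac{3-w}4)\Gamma(\frac{3+w}4)}{\Gamma(\frac{1-w}4)\Gamma(\frac{1+w}4)},\qquad \Phi_-(z)=2\sqrt w\;\frac{\Gamma(\frac{1+w}4)}{\Gamma(\frac{3+w}4)} .$$
The function $\Phi_+$ is even in $w$, and therefore analytic for $\operatorname{Re}z<9$. The function $\Phi_-$ is analytic and free of zeros off $(-\infty,0]$. As $|z|\to\infty$, Stirling's formula gives $\Phi_+(z)=O(|z|^{1/2})$ for $\operatorname{Re}z\le0$, and $\Phi_-(z)\to4$ for $\operatorname{Re}z\ge0$.

The process $\Xi$ has a finite supremum, and it is not compound Poisson because $\Psi$ is unbounded. For such a process the Wiener-Hopf factorization (Bertoin, 1996, Ch. VI) states that $\varphi(z)\Psi(z)=\psi(z)$ on the imaginary axis, where $\psi$ is a multiple of the Laplace exponent of the descending ladder height subordinator. In particular, $\psi$ is analytic for $\operatorname{Re}z>0$, and it is continuous and $O(1+|z|)$ for $\operatorname{Re}z\ge0$.

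Thus $\varphi\Phi_+$ and $\psi/\Phi_-$ agree on $i\mathbb R\setminus\{0\}$, and together they define an entire function. This function is $O(1+|z|)$ everywhere and $O(|z|^{1/2})$ along the negative axis. By Liouville's theorem it is constant, so $\varphi(z)=\Phi_+(0)/\Phi_+(z)$. Since $\Phi_+(z)\sim(1-z)/8$ as $z\uparrow1$, we obtain
$$\lim_{z\uparrow1}(1-z)\,\mathbb Ee^{zM_\infty}=8\Phi_+(0)=C_\infty . \tag{9}$$

*Step 4: the limit $\beta\to\infty$.* By (8) and (9), $C(\beta)\ge C_\infty$. Now let $\beta>1/2$ and $0<\delta<1$. If $|B_{\nu_y}|\le\delta$, then with conditional probability at least $1-\delta$ the path next reaches $0$ before $\pm1$, and $\xi$ increases in the meantime. Together with (7) this gives
$$P(M_\infty\ge y)\ge(1-\delta)\{P(M_\beta\ge y)-e^{-y}e^{-(\beta-1/2)\delta^2}\}.$$
Integrating the tails, we get $C_\infty\ge(1-\delta)\{C(\beta)-e^{-(\beta-1/2)\delta^2}\}$. Hence $C(\beta)\to C_\infty$.

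Finally, a convex nonincreasing function which takes a value twice is constant from there on. Since $C_\infty<1$, the value $1$ is taken only at $\beta=1/2$. $\square$

### 2.2. Extremes of the Brownian Dickey-Fuller process

For $t>0$ define
$$V_t=\frac{t^2}{8A_t},\qquad \widehat\omega_t=\frac t{2A_t},\qquad R_t=\widehat\omega_tB_t^2,\qquad G_t=V_t-\beta R_t .$$
For $\beta=\vartheta^2/4$, the unweighted DF limit $t(B_t^2-\vartheta^{-2}t)/(2A_t)$ equals $-4\vartheta^{-2}G_t$. Under $P$ the law of $(V,R)$ is invariant under rescaling of time.

The Cameron-Martin formula $\mathbb Ee^{-\omega^2A_1/2}=(\cosh\omega)^{-1/2}$, applied with $\omega=4x$, gives $P(V_1\ge x)\le\sqrt2e^{-x}$. Also $V_t\le4V_s$ for $s\le t\le2s$. Consequently,
$$\sup_{1\le t\le2}V_t\ \text{ has all moments, and }\ V_t=O(\log\log t)\quad P\text{-a.s.} \tag{10}$$

Let $\tau(a)=\inf\{t\ge a:G_t\ge u\}$ and $\tau=\tau(1)$. The next lemma is a pathwise statement.

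**Lemma 2.2.** *If $V_a<u$ and $\tau(a)<\infty$, then at time $\tau(a)$ we have $R\le1$ and $V=u+\beta R\in[u,u+\beta]$.*

*Proof.* Since $G_a<u$, we have $G_{\tau(a)}=u$. Differentiation gives $V_t'=2V_t(1-R_t)/t$. Suppose that $R_{\tau(a)}>1$. Let $s$ be the last time in $[a,\tau(a)]$ with $R_s\le1$, and put $s=a$ if there is none. Then $V_s>V_{\tau(a)}\ge u$. Hence $s>a$ and $R_s=1$, which gives $G_s>G_{\tau(a)}$, a contradiction. $\square$

**Theorem 2.2.** *For all $\beta\ge0$ and $x\ge0$, as $u\to\infty$,*
$$F_u(x):=P(\mu(u)\log\tau\le x)\to1-e^{-C(\beta)x}.$$

*Proof. Step 1: the first passage under $Q$.* We first show that
$$u^{1/4}(\widehat\omega_\tau-1)\to0\quad Q\text{-a.s.},\qquad \mathbb E_Q[f(R_\tau)\mid\mathcal F_1]\to C(\beta)\quad\text{in }L^1(Q). \tag{11}$$
We have $V_t=\xi_t+\chi_t$ with $\chi_t=(t-2A_t)^2/(8A_t)$. By (6), almost surely,
$$\widehat\omega_t-1=O(t^{-1/3}),\qquad R_t-B_t^2\to0,\qquad \chi_t=O(\log\log t),\qquad \chi_t'=O(t^{-1/3}).$$
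Hence $G_t=X_t+\chi_t+o(1)$ and $\tau/u\to4$. This proves the first claim.

Let $\varrho$ be the first cycle end $r_j$, $j\ge1$, with $G(r_j)\ge u-u^{1/4}$. Then $\varrho/u\to4$. Almost surely, the cycles up to time $5u$ have length $O(\log u)$, and from time $1$ on the oscillation of $G$ over any of them is $O(\log^2u)$. Therefore $\varrho<\tau$ for large $u$, and $y_u:=u-G_\varrho\sim u^{1/4}$.

The shifted path $B_{\varrho+\cdot}$ has law $Q$ and is independent of $\mathcal F_\varrho$. Mark its functionals with a star. The bound on $\chi'$ gives
$$\sup_{0\le s\le5u^{1/4}}|G_{\varrho+s}-G_\varrho-X_s^*|\to0 .$$
Moreover $Q(\nu^*_{y_u+1}\le5u^{1/4})\to1$. For each $\delta\in(0,1)$ we thus have
$$\nu^*_{y_u-\delta}\le\tau-\varrho\le\nu^*_{y_u+\delta}$$
with probability tending to one. So $\mathbb E_Q[f(R_\tau)\mid\mathcal F_\varrho]$ lies between $g^-_\delta(y_u)$ and $g_\delta^+(y_u)$, up to an error which vanishes in $L^1$. Lemma 2.1 and $\varrho\ge1$ complete the proof of (11).

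*Step 2: change of measure.* Write $\mu=\mu(u)$ and $b=e^{x/\mu}$, and let $\mathcal E(a,b)=\{V_a<u,\ \tau(a)\le b\}$. All error terms below are uniform for bounded $x$. By (5),
$$\log L_t(v\widehat\omega_t)=V_t-V_t(v-1)^2-vR_t/2 .$$
Integrate over $|v-1|\le u^{-1/4}$ and use Lemma 2.2. On $\mathcal E(1,b)$ this yields
$$\mu f(R_\tau)\int_0^\infty\mathbf 1\{|\omega/\widehat\omega_\tau-1|\le u^{-1/4}\}\,L_\tau(\omega)\,\frac{d\omega}\omega=1+o(1),$$
with a nonrandom bound on the error.

Now take expectations over $\mathcal E(1,b)$. Under $Q_\omega$ the path $\sqrt\omega B_{\cdot/\omega}$ has law $Q$. Since $P(V_1\ge u)\to0$, we obtain
$$F_u(x)=(1+o(1))\,\mu\int_0^\infty I_u(\omega)\,\frac{d\omega}\omega+o(1), \tag{12}$$
where
$$I_u(\omega)=\mathbb E_Q\big[f(R_{\tau(\omega)});\ |1/\widehat\omega_{\tau(\omega)}-1|\le u^{-1/4},\ \mathcal E(\omega,\omega b)\big].$$

*Step 3: an integral equation.* On the event in $I_u(\omega)$ we have $\tau(\omega)=4V_{\tau(\omega)}/\widehat\omega_{\tau(\omega)}\in[3u,5u]$ for large $u$. Thus $I_u$ vanishes outside $[3u/b,5u]$. The values of $\omega$ outside $[5u/b,1]$ therefore contribute only $O(\mu\log u)=o(1)$ to (12).

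For $\omega\in[5u/b,1]$, the event in $I_u(\omega)$ is the intersection of $\{|1/\widehat\omega_\tau-1|\le u^{-1/4}\}$ with
$$\mathcal A_\omega=\Big\{V_\omega<u,\ \max_{\omega\le t\le1}G_t<u\Big\}\in\mathcal F_1 .$$
By (11), $I_u(\omega)=C(\beta)Q(\mathcal A_\omega)+o(1)$, uniformly in these $\omega$.

We may replace $Q$ by $P$ here. To see this, fix $a\in(0,1)$. The event $\{\max_{[a,1]}V\ge u\}$ has vanishing probability under both measures, and off this event $\mathcal A_\omega$ coincides with an event in $\mathcal F_a$. The total variation distance between $P$ and $Q$ on $\mathcal F_a$ tends to zero with $a$.

By scale invariance, $P(\mathcal A_\omega)=1-F_u(\mu\log(1/\omega))+o(1)$ uniformly. With the substitution $y=\mu\log(1/\omega)$, equation (12) becomes
$$F_u(x)=C(\beta)\int_0^x\{1-F_u(y)\}\,dy+o(1).$$
Gronwall's inequality finishes the proof. $\square$

### 2.3. Weighted Dickey-Fuller control charts

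We can now prove the main result.

**Theorem 2.3.** *Assume $H_0$, (E), (K) and (M). Let $n/k\to\infty$, and let $u$ satisfy (4). If $S^*$ is any of the six charts of Section 1.3, then*
$$P(S^*<\infty)\to\alpha,\qquad P\big(S^*\le k(n/k)^y\big)\to1-(1-\alpha)^y,\quad 0<y\le1 .$$

*Proof.* The letter $d$ denotes a positive exponent which may decrease from line to line.

*Step 1: the variance estimators.* Davydov's covariance inequality and (2) give $\gamma(j)=O(j^{-2-3\delta_0})$. They also show that $\operatorname{Cov}(\epsilon_0\epsilon_j,\epsilon_i\epsilon_{i+j})$ is $O((i-j)^{-2})$ for $i>j$. For $0<i\le j$ this covariance equals $\operatorname{Cov}(\epsilon_0,\epsilon_i\epsilon_j\epsilon_{i+j})-\gamma(j)^2=O(i^{-2})$.

A sum of $t$ consecutive products $\epsilon_i\epsilon_{i+j}$ therefore has variance $O(t)$, uniformly in $j$. The Rademacher-Menshov maximal inequality and (M) yield
$$\Big\|\max_{2^r\le t<2^{r+1}}|\widehat\eta_t^2-\mathbb E\widehat\eta_t^2|\Big\|_2=O(r2^{-r\delta_1}).$$
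The bias of $\widehat\eta_t^2$ is $O(1/m_t)$. The same argument applies to $\widehat\sigma_t^2$, and by the Borel-Cantelli lemma
$$\widehat\eta_t^2=\eta^2+O(t^{-d}),\qquad\widehat\sigma_t^2=\sigma^2+O(t^{-d})\quad\text{a.s.} \tag{13}$$

*Step 2: strong approximation, uniformly in $h$.* We use Theorem 4 of Kuelbs and Philipp (1980). It applies to a centered stationary sequence with finite third moments and $a(j)=O(j^{-3-\delta})$ for some $\delta>0$. It provides, on a suitable probability space, a Brownian motion with
$$\sum_{i\le t}\epsilon_i=\eta B_t+O(t^{1/2-d})\quad\text{a.s.} \tag{14}$$

Let $\theta=1$ for the two transformed charts and $\theta=\vartheta$ for the other four. Put $U_r=B_r^2-\theta^{-2}r$ and
$$\mathcal N_t^h=\frac12\int_0^tK\Big(\frac{t-r}h\Big)dU_r=\frac{K_0}2U_t+\frac1{2h}\int_0^tK'\Big(\frac{t-r}h\Big)U_r\,dr . \tag{15}$$
By (13) and (14),
$$2\sum_{i\le r}Y_{i-1}\epsilon_i=Y_{\lfloor r\rfloor}^2-\sum_{i\le r}\epsilon_i^2=\eta^2(B_r^2-\vartheta^{-2}r)+O(1+r^{1-d}).$$
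The total variation of the weights is bounded uniformly in $h$. Integration by parts therefore gives $N_t=\eta^2\mathcal N^h_t+O(t^{1-d})$ for $\theta=\vartheta$. Since $\bar K_t=\int_0^tK(r/h)\,dr+O(1)$, it also gives $N_t^*=\eta^2\mathcal N_t^h+O(t^{1-d})$ for $\theta=1$. Both statements hold almost surely and uniformly in $h$. Further, $H_t=\eta^2A_t+O(t^{2-d})$, and by (10)
$$(t-1)s_t^2=\sum_{i\le t}\epsilon_i^2-H_t^{-1}\Big(\sum_{i\le t}Y_{i-1}\epsilon_i\Big)^2=\sigma^2t+O(t^{1-d}).$$

Define the scores
$$J_t^h=-\frac{\theta^2\,t\,\mathcal N_t^h}{4K_0A_t},\qquad \widetilde J_t^h=\frac{(J_t^h)_+^2}{V_t}.$$
We combine the approximations above with (10), the law of the iterated logarithm and the Lipschitz continuity of $\log C$. The signal condition at time $t$ then takes the form
$$J_t^h+e_t>u+\log C(\theta^2/4)\qquad\text{or}\qquad\widetilde J_t^h+e_t>u+\log C(\theta^2/2) \tag{16}$$
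for the coefficient and the $t$-type charts, respectively. Here $e_t$ does not depend on $u$, and $\sup_tt^d|e_t|$ is almost surely bounded, uniformly in large $h$.

*Step 3: no signal after time $h$.* By Brownian scaling, the law of $\sup_{t\ge h}(|J_t^h|+\widetilde J_t^h)$ is the same for all finite $h$. We show that this supremum is finite for $h=1$.

Write $\mathcal I_F(t)=\int_0^tF(t-r)B_r\,dB_r$. Then $\mathcal N_t^1=\mathcal I_K(t)+O(1)$, because $K$ is integrable. The inequalities of Burkholder and Minkowski give $\|\mathcal I_F(t)\|_8\le c_2\sqrt t\,\|F\|_{L^2}$. By (K), both $K$ and $K'$ belong to $L^2$. The stochastic Fubini theorem gives
$$\mathcal I_K(t)=K_0\int_0^tB\,dB+\int_0^t\mathcal I_{K'}(s)\,ds .$$
Hence $\|\sup_{j\le t\le j+1}|\mathcal I_K(t)|\|_8=O(\sqrt j)$, and so $\mathcal N^1_t=O(t^{3/4})$ almost surely. By (10), both scores tend to zero as $t\to\infty$.

Since $u\to\infty$, the probability of a signal after time $h$, and hence after time $n$, tends to zero.

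*Step 4: removing the weights.* Let $W_t=c_3V_t(1+t^{-1}\sup_{r\le t}B_r^2)^2$. For a suitable constant $c_3$, (15) yields
$$|J_t^h|+\widetilde J_t^h\le W_t,\qquad |J_t^h-J_t^\infty|+|\widetilde J_t^h-\widetilde J_t^\infty|\le\frac th\,W_t . \tag{17}$$
By scaling and (10), $\mathbb E\sup_{s\le t\le2s}W_t$ is finite and does not depend on $s$.

The intervals $[k,ku]$ and $[n/u,n]$ are covered by $O(\log u)$ dyadic intervals. The supremum of $W$ over them is thus $o_P(u)$, and signals there may be ignored. Summing over dyadic intervals also gives $\mathbb E\sup_{t\le n/u}(t/h)W_t=O(1/u)$. On $[ku,n/u]$ we may therefore put $h=\infty$ and $e_t=0$ in (16), at the cost of an error which is uniformly $o_P(1)$. We may also let $t$ be real, because the oscillation of $J^\infty$ and $\widetilde J^\infty$ over $[t,t+1]$ tends to zero almost surely.

*Step 5: conclusion.* Let $a=ku$ and $b=\min\{k(n/k)^y,n/u\}$, so that $\log(b/a)\sim y\ell$. For fixed real $\delta$ put $u'=u+\log C(\beta)+\delta$. Theorem 2.2, scale invariance and (4) give
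$$P\Big(\max_{a\le t\le b}G_t\ge u'\Big)\to1-(1-\alpha)^{ye^{-\delta}}. \tag{18}$$
For the coefficient charts we have $J^\infty=G$ with $\beta=\theta^2/4$. The assertion follows by letting $\delta\to0$ from both sides.

For the $t$-type charts take $\beta=\theta^2/2$. Then $\widetilde J^\infty=(V-\beta R/2)_+^2/V$, so that $G\le\widetilde J^\infty\le V$. To obtain a matching upper bound, suppose that $V_a<u'$ and $\max_{[a,b]}G<u'$.

Then $V<u'+\beta$ on $[a,b]$. Indeed, Lemma 2.2 applied to $V$ itself shows that $R\le1$ when $V$ first reaches $u'+\beta$, and this would give $G\ge u'$. At any time with $x=V-u'>0$ we have $\beta R>x$, and hence
$$\widetilde J^\infty\le\frac{(V-x/2)^2}V=u'+\frac{x^2}{4V}\le u'+\frac{\beta^2}{4u'} .$$
At all other times $\widetilde J^\infty\le V\le u'$. Since $P(V_a\ge u')\to0$ and the limit in (18) is continuous in $\delta$, relation (18) also holds with $\widetilde J^\infty$ in place of $G$. $\square$

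**Corollary 2.1.** *Assume $H_0$, (E), (K) and $n/k\to\infty$. Let $b_\ell=\log\ell+\frac12\log\log\ell-\frac12\log\pi$. For every real $x$,*
$$P\Big(\inf_{k\le t\le T}D_t\ge-\frac{4K_0}{\vartheta^2}(b_\ell+x)\Big)\to\exp\{-C(\vartheta^2/4)e^{-x}\},$$
$$P\Big(\inf_{k\le t\le T}\widetilde D_t\ge-\frac{K_0}{\vartheta}\sqrt{2(b_\ell+x)}\Big)\to\exp\{-C(\vartheta^2/2)e^{-x}\}.$$

*Proof.* Apply Theorem 2.3 to $S$ and $\widetilde S$ with $u=b_\ell+x-\log C(\beta)$, where $\beta=\vartheta^2/4$ and $\beta=\vartheta^2/2$, respectively. Then $\ell\mu(u)\to C(\beta)e^{-x}$. $\square$

**Remark 2.2.** The case $T=\infty$ with fixed $k$ is (1). The case $h=\infty$ gives the limit law of $\min_{2\le t\le T}t(\widehat\rho_t-1)$. This minimum diverges, so an unweighted open-end chart with a constant limit gives a false alarm with probability one.

**Remark 2.3.** By Theorem 2.2 and (17), the limit processes of Steland (2007) are unbounded below near zero if $K(0)>0$. His statements on continuity and convergence on $[0,1]$ should therefore be read on $[\kappa,1]$, which is all that his stopping rules use.

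## 3. Asymptotics under stationary alternatives

Under $H_0$ the statistic $D_t$ tends to zero. One might therefore fear that the open-end chart misses changes which occur long after time $h$. The next result shows that every change is eventually detected, although it does not bound the delay. Its condition on $u$ holds eventually under (4).

**Theorem 3.1.** *Assume (E), (K) and $T=\infty$. For each $\rho\in(-1,1)$ there is an $h_0$ with the following property. If $h_0\le h<\infty$ and $1\le u\le h^{1/4}$, then for all $k$ and $q$ the charts $S$ and $\widehat S$ are almost surely finite under $H_1^{(q)}$.*

*Proof.* The difference between $Y_t$ and the stationary ergodic sequence $\sum_{j\ge0}\rho^j\epsilon_{t-j}$ decays geometrically. Let $v>0$ be the variance of that sequence and $r$ its first autocorrelation. By ergodicity $r<1$. The ergodic theorem gives $H_t/t\to v$ and $t^{-1}\sum_{i\le t}Y_{i-1}\Delta Y_i\to-(1-r)v$ almost surely.

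By (K), the sum $\bar K_\infty=\sum_{j\ge0}K(j/h)$ is finite. Dominated convergence gives
$$\frac1t\sum_{s\le t}N_s=\sum_{j\ge0}K(j/h)\,\frac1t\sum_{i\le t-j}Y_{i-1}\Delta Y_i\to-(1-r)v\bar K_\infty .$$
Hence $\liminf_tD_t\le-(1-r)\bar K_\infty$ almost surely. As $h\to\infty$ we have $\bar K_\infty\sim h\int_0^\infty K$, whereas $|c(\vartheta)|$ and $\sup_t|c(\widehat\vartheta_t)|$ are bounded by a constant times $h^{3/4}$. $\square$

We finally determine what is gained by starting at once. Let $P_p$ denote the law of the series with $q=1$ and $\rho=1-n^{-p}$, where $0<p<1$. Write $P_{H_0}$ for the null law, and put
$$t_p=\frac{4\log\log n}{1-\rho}.$$
This is $o(n)$, whereas a chart with start-up fraction $\kappa$ cannot signal before $\kappa T\ge\kappa n$.

**Theorem 3.2.** *Let $k$ be fixed, $n\to\infty$ and $0<\delta<1$.*

*(i) Under (E), (K), (M) and (4), each of the six charts satisfies $P_p(S^*\le(1+\delta)t_p)\to1$ for every $p\in(0,1)$.*

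*(ii) Let the errors be i.i.d. $N(0,\sigma^2)$. For any stopping times $S_n$ with $\limsup P_{H_0}(S_n\le n)\le\alpha$,*
$$\int_0^1\big\{P_p\big(S_n\le(1-\delta)t_p\big)-\alpha\big\}_+\,dp\to0 .$$

**Remark 3.1.** By (ii), no rule can have limiting power above its level at time $(1-\delta)t_p$ for a set of exponents $p$ of positive measure. This holds even if $\sigma$ and the independence of the errors are known. In this sense the charts are first-order optimal.

*Proof.* (i) Put $\omega=n^{-p}$ and $t=\lfloor(1+\delta)t_p\rfloor$. Then $\omega t\to\infty$ and $t/h\to0$. Let $Y'$ be the AR(1) series with coefficient $\rho$ driven by the increments of the Brownian motion in (14). Summation by parts gives
$$\max_{i\le t}|Y_i-\eta Y_i'|=O(t^{1/2-d})=o(\omega^{-1/2}).$$
The sum $\sum_{i<t}Y_i'^2$ has mean $(1+o(1))t/(2\omega)$ and variance $O(t/\omega^3)$. Hence
$$H_t=\frac{\eta^2t}{2\omega}(1+o_P(1)),\qquad Y_t^2=O_P(1/\omega). \tag{19}$$

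We have $\Delta Y_i=\epsilon_i-\omega Y_{i-1}$. By the Cauchy-Schwarz inequality, replacing $\Delta Y_i$ by $\epsilon_i$ changes the $\widehat\gamma_t(j)$ by $O_P(\sqrt\omega)$, uniformly in $j$. Since $m_t\sqrt\omega\to0$, (13) shows that $\widehat\sigma_t^2$ and $\widehat\eta_t^2$ are consistent.

Next, $2Y_{i-1}\Delta Y_i=\Delta(Y_i^2)-(\Delta Y_i)^2$. The weighted sum of the terms $\Delta(Y_i^2)$ is bounded in absolute value by $K_0Y_t^2+\|K'\|_\infty H_t/h=o_P(t)$. All weights equal $K_0+o(1)$. Thus, in probability,
$$N_t/t\to-K_0\sigma^2/2,\qquad N_t^*/t\to-K_0\eta^2/2,\qquad s_t^2\to\sigma^2 .$$
It follows that each of
$$-\frac{\vartheta^2D_t}{4K_0},\qquad-\frac{E_t}{4K_0},\qquad\frac{\vartheta^2(\widetilde D_t)_-^2}{2K_0^2},\qquad\frac{(\widetilde E_t)_-^2}{2K_0^2}$$
equals $(\omega t/4)(1+o_P(1))=(1+\delta+o_P(1))u$. So every chart has signalled by time $t$, with probability tending to one.

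(ii) We may take $\sigma=1$. Put $v=\log\log n$, $a_p=1/(\omega v)$ and $b_p=(1-\delta)t_p$. Under $P_p$, the log-likelihood ratio against $H_0$ at time $t$ is
$$-\omega\sum_{i\le t}Y_{i-1}\epsilon_i+\tfrac12\omega^2H_t .$$
Its mean at time $\lfloor a_p\rfloor$ is at most $\omega^2a_p^2/4$, which tends to zero. By Pinsker's inequality, $P_p(S_n\le a_p)\le\alpha+o(1)$.

Relation (19) also holds at time $\lfloor b_p\rfloor$. Together with Doob's inequality it shows that, with probability tending to one, the log-likelihood ratio stays below $(1-\delta/2)v$ up to that time. A change of measure at $S_n$ gives
$$P_p(S_n\le b_p)\le\alpha+(\log n)^{1-\delta/2}\,P_{H_0}(a_p<S_n\le b_p)+o(1),$$
where the last term is bounded and tends to zero for each $p$.

For a given value of $S_n$, the set of $p$ with $a_p<S_n\le b_p$ has length at most $\log(4v^2)/\log n$. Integration over $p$ completes the proof. $\square$

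## 4. Numerical values of the control limits

Table 1 solves $\ell\mu(u)=-\log0.95$ and lists the control limits obtained when $C$ is replaced by $1$. The coefficient limit is to be multiplied by $K_0/\widehat\vartheta_t^2$ and the $t$-type limit by $K_0/\widehat\vartheta_t$. For the transformed charts both factors are $K_0$.

| $\min(h,T)/k$ | $10$ | $10^2$ | $10^3$ | $10^6$ |
|---|---|---|---|---|
| $u$ | $3.91$ | $4.70$ | $5.15$ | $5.91$ |
| coefficient type, $-4u$ | $-15.7$ | $-18.8$ | $-20.6$ | $-23.6$ |
| $t$-type, $-\sqrt{2u}$ | $-2.80$ | $-3.07$ | $-3.21$ | $-3.44$ |

*Table 1. Asymptotic control limits for a nominal level of 5%.*

By Theorem 2.3, the asymptotic level of these simplified limits is $1-0.95^{C(\beta)}$. By Theorem 2.1 it lies between $4.57\%$ and $5.54\%$, and for $\widetilde Z$ it is exactly $5\%$. We have no closed form for $C(\beta)$ except at $\beta=1/2$ and in the limit $\beta\to\infty$.

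The table evaluates an asymptotic formula and has not been checked by simulation. Convergence in theorems of Darling-Erdős type is typically slow, and $\widehat\vartheta_t$ is unreliable for very small $t$. In practice one would therefore use a moderate starting time $k$, which can now be chosen without reference to the horizon.
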